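\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\DMC}{DMC}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Sharp Thresholds of Individual Synthetic Channels over Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarization theorems fix a channel and show that almost every long word of Ar{\i}kan's transformations brings it close to a deterministic homomorphism channel. We exchange the two quantifiers. Let $G$ be a finite Abelian group whose order has $\ell$ prime factors, counted with multiplicity. Consider a strictly degraded family of channels with input alphabet $G$, each having finite $\chi^2$-divergences between its output distributions. Examples are the $q$-ary symmetric channels and the Gaussian channels with any constellation. We prove that, on any compact range of parameters, \emph{every} sufficiently long word polarizes all members of the family outside $\ell$ arbitrarily short intervals. We deduce that along any fixed infinite sequence satisfying a recurrence condition, the polarization process of Lebesgue-almost every discrete memoryless channel converges in the noisiness/weak-$\ast$ topology. The condition holds for sequences with bounded runs and for almost every non-constant sample of a stationary process, and it cannot be dropped.
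\end{abstract}

\section{Introduction}

Ar{\i}kan's construction \cite{Arikan} attaches a synthetic channel $W^s$ to every channel $W$ and every word $s\in\{-,+\}^n$. When the input is binary and $n$ is large, most words make $W^s$ nearly noiseless or nearly useless. Over a finite Abelian group $G$ there are more possibilities: for most words, $W^s$ resembles the channel $D_H$ that reveals its input modulo a subgroup $H$ \cite{STA,ParkBarg,SahebiPradhan,NasserTelatar}.

Nasser \cite{NasserConv} turned this resemblance into convergence. In the compact space of Blackwell measures, the orbit of any channel under independent fair signs tends almost surely to some $D_H$. Like the results above, and like the recent extension to compact groups \cite{SGKW}, this theorem averages over the word. It gives no information about a word that is chosen in advance, such as $(+,-,+,-,\ldots)$.

The space in \cite{NasserConv} allows us to ask the opposite question: \emph{if the word is fixed, does it polarize almost every channel?} The capacity martingale is of no help here, because nothing is averaged over the signs.

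For binary erasure channels the answer is known. Thresholds in the erasure probability were studied for random sequences in \cite{HAU} and for periodic sequences in \cite{Geiger}. Ordentlich and Roth \cite{OrdentlichRoth} proved that every long word has a sharp threshold. Their theorem is the closest predecessor of ours. In that setting, the erasure of a synthetic channel is a monotone symmetric event, as in the classical theory of sharp thresholds \cite{FriedgutKalai}. A decoding error on a general channel is not such an event, and we know of no corresponding theorem even for binary symmetric channels.

In this paper, we answer the question for every finite Abelian group. Call a channel \emph{regular} if the $\chi^2$-divergence between any two of its output distributions is finite. We prove the following.
\begin{itemize}
\item If $V$ is regular and $W$ is strictly degraded from $V$ (Definition \ref{defRegular}), then for every long word $s$ there is a subgroup $H$ such that $V^s$ almost determines its input modulo $H$, while $W^s$ reveals almost nothing beyond this coset (Theorem \ref{theSeparation}).
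\item On a compact parameter range of a strictly degraded family of regular channels, every long word has at most $\ell$ thresholds, all of them sharp. Here $\ell$ is the number of prime factors of $|G|$, counted with multiplicity (Theorem \ref{theThresholds}).
\item Along every infinite sequence satisfying the recurrence condition of Definition \ref{defAdmissible}, convergence to some $D_H$ holds on an open dense set of Blackwell measures and for Lebesgue-almost every discrete memoryless channel (DMC) (Theorem \ref{theConvergence}).
\end{itemize}
Regularity excludes erasure channels, so these results complement \cite{OrdentlichRoth} and do not contain it.

The proof borrows three ideas. As in \cite{NasserConv}, we use compactness together with a continuous functional that vanishes exactly on the channels $D_H$. As in the work of Reeves and Pfister on Reed--Muller codes \cite{ReevesPfister}, we bound the Efron--Stein energy of a posterior by the derivative of a mean-square error. As in \cite{KKL,Talagrand}, we use hypercontractivity to show that a function of bounded energy cannot owe its variance to rare events.

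The new step concerns the $-$ transformation. If a threshold is not sharp, then the posterior is nearly additive in the two messages that enter some $-$ node of the decoding tree. Using the finiteness of $G$, we show that at a suitably chosen node an additive posterior can fluctuate only through rare events. This gives a contradiction.

Sections \ref{secPrelim} and \ref{secPolar} collect the tools. Section \ref{secThresholds} treats finite words, and Section \ref{secConvergence} treats infinite sequences.

\section{Preliminaries}
\label{secPrelim}

\subsection{Channels and Blackwell Measures}

We fix an Abelian group $G$ of finite order $q\geq2$. A strictly monotone chain of subgroups of $G$ has at most $\ell$ steps. Logarithms are natural. The set of probability distributions on $G$ is $\Delta_G$. For $p,r\in\mathbb{R}^G$ and $h\in G$, we write
$$\ip{p}{r}=\sum_x p(x)r(x),\qquad (\tau_hp)(x)=p(x+h),\qquad (p\circledast r)(x)=\sum_u p(x+u)r(u).$$

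All channels have input alphabet $G$ and a standard Borel output space. The \emph{Blackwell measure} $\MP_W$ is the law of the posterior distribution of a uniform input. It determines $W$ up to equivalence \cite{Torgersen}, and we identify equivalent channels. The set $\mathcal{MP}_b(G)$ of Blackwell measures is convex, and it is compact in the weak-$\ast$ topology. This topology is induced by the noisiness metric, which we denote by $d$, and the DMCs are dense \cite{NasserTop}. The polytope of transition matrices with a finite output alphabet $\mathcal{Y}$ is denoted by $\DMC_{G,\mathcal{Y}}$. It maps continuously into $\mathcal{MP}_b(G)$.

A \emph{positive DMC} is a channel that is equivalent to a DMC with no zero transition probability. For a DMC $U$ and $t\in[0,1]$, the channel $U_t$ delivers the output of $U$ with probability $t$ and erases it otherwise. If $U$ is a positive DMC, so is $U_t$.

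\subsection{Homomorphism Channels}

For a subgroup $H$, let $D_H$ be the channel $x\mapsto x\bmod H$, and let $\mathcal{DH}_G$ be the set of these channels. If $X$ is a uniform input to $W$ and $Y$ is the output, put
$$\alpha_H(W)=\log|G/H|-I(X\bmod H;Y),\qquad \beta_H(W)=I(X;Y\mid X\bmod H).$$
These functionals are nonnegative and continuous, and $D_H$ is their only common zero. By compactness, a sequence of channels tends to $D_H$ if and only if $\alpha_H$ and $\beta_H$ tend to zero along it.

The conditional entropy of $X\bmod H$ given $X\bmod H'$ equals $\log[H':H'\cap H]$. Conditioning further on $Y$ lowers it by at most $\beta_{H'}(W)$ and leaves at most $\alpha_H(W)$. Therefore,
\begin{equation}
\alpha_H(W)+\beta_{H'}(W)<\log2\quad\Rightarrow\quad H'\subset H.
\label{eqNested}
\end{equation}

\subsection{Regular Channels and Strict Degradation}

\begin{definition}
\label{defRegular}
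A channel $V$ is \emph{regular} if $\chi^2(V(\cdot|x)\,\|\,V(\cdot|x'))<\infty$ for all $x,x'\in G$. Equivalently, $1/\min_xp(x)$ is integrable with respect to $\MP_V$.

A channel $W$ is \emph{strictly degraded} from $V$ if $W=K\circ V$ for a Markov kernel $K$ such that no two of the distributions $K(\cdot|y)$ are mutually singular.

A \emph{regular family} is a family $(W_\lambda)_{\lambda\in J}$ of regular channels, indexed by an open interval, in which $W_\lambda$ is strictly degraded from $W_{\lambda'}$ whenever $\lambda<\lambda'$.
\end{definition}

\begin{remark}
\label{remExamples}
The Gaussian channels with a fixed constellation $G\to\mathbb{R}^k$, indexed by the signal-to-noise ratio, form a regular family. So does $(\lambda W+(1-\lambda)W_\circ)_{0<\lambda<1}$, where $W\in\DMC_{G,\mathcal{Y}}$ is arbitrary and $W_\circ$ is the matrix with all entries equal to $1/|\mathcal{Y}|$. Taking $W$ to be the identity gives the $q$-ary symmetric channels.
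\end{remark}

We write $W\preceq V$ if $V$ is \emph{less noisy} than $W$. This means that $I(T;Y_W)\leq I(T;Y_V)$ for every joint distribution of a finite-valued variable $T$ and the channel input. The next lemma places an erasure family between two strictly ordered channels.

\begin{lemma}
\label{lemInterpolation}
If $V$ is regular and $W$ is strictly degraded from $V$, then there are a positive DMC $U$ and a number $t_0<1$ such that $W\preceq U_t\preceq V$ for all $t\in[t_0,1]$.
\end{lemma}
\begin{proof}
We may assume that $V$ is not useless. For $\pi\in\Delta_G$ and $\delta\in\mathbb{R}^G$ with zero sum, let
$$Q_V(\pi,\delta)=q\int\frac{\ip{\delta}{p}^2}{\ip{\pi}{p}}\,d\MP_V(p)=\E[g(Y)^2],\qquad g=\frac{d(\delta V)}{d(\pi V)},\quad Y\sim\pi V.$$
In the interior of $\Delta_G$, the second derivative of the mutual information $I(\pi,V)$ in the direction $\delta$ is $-Q_V(\pi,\delta)$. Thus, for any two regular channels, $Q_A\leq Q_{A'}$ implies that $I(\cdot,A')-I(\cdot,A)$ is concave. Since $I(T;Y_A)=I(\pi,A)-\E I(\pi_T,A)$, where $\pi_T$ is the input law given $T$, it follows that $A\preceq A'$. This is van Dijk's criterion \cite{vanDijk}.

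If $Y'$ is obtained by processing $Y$, the resulting channel is regular and its form is $\E[\E[g(Y)|Y']^2]$. This form depends on $\delta$ only through $\delta V$. It is therefore enough to compare forms on the compact set $\Sigma$ of pairs $(\pi,\delta)$ in which $\delta$ is a unit vector in a fixed complement of $\{\delta:\delta V=0\}$ within the zero-sum vectors. All these forms are continuous on $\Sigma$ by dominated convergence, and $Q_V>0$ there.

Suppose that $Q_W=Q_V$ at a point of $\Sigma$. Then $g(Y)$ is almost surely a function of the output of $K$. Since no two distributions $K(\cdot|y)$ are mutually singular, $g(Y)$ is almost surely constant. Its mean is zero, which contradicts $Q_V>0$. By compactness, $Q_W\leq t_0^2Q_V$ for some $t_0<1$.

Now quantize the output of $V$ by increasingly fine finite partitions that generate its $\sigma$-algebra. The resulting channels are positive DMCs. Their forms increase to $Q_V$ by martingale convergence, and they do so uniformly on $\Sigma$ by Dini's theorem. One of them, $U$, thus satisfies $t_0Q_V\leq Q_U\leq Q_V$. The lemma follows because $Q_{U_t}=tQ_U$.
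\end{proof}

\subsection{Functions of Independent Variables}

Let $f$ be a real function of $N$ independent copies of a finite-valued random variable, and let $\E_i$ average over the $i$th copy. We use the orthogonal (Efron--Stein) decomposition $f=\sum_{S\subset[N]}f_S$, in which $\E_if_S$ is zero for $i\in S$ and is $f_S$ otherwise \cite[Ch.~8]{ODonnell}. The \emph{energy} of $f$ is
$$\mathcal{E}(f)=\sum_i\|f-\E_if\|_2^2=\sum_S|S|\,\|f_S\|_2^2\geq\Var f.$$
Suppose that every atom of the variable has probability at least $\kappa$, and put $\sigma=\kappa^{1/4}/\sqrt3$. The general hypercontractivity theorem \cite[Ch.~10]{ODonnell} states that
\begin{equation}
\sum_S\sigma^{2|S|}\|f_S\|_2^2\leq\|f\|_{4/3}^2.
\label{eqHyper}
\end{equation}

\section{The Polar Transformations}
\label{secPolar}

\subsection{Synthetic Channels}

Let $T_1,T_2$ be independent and uniform in $G$. Send $T_1+T_2$ and $T_2$ through independent copies of $W$, with outputs $Y_1$ and $Y_2$. Then $W^-$ is the channel $T_1\mapsto(Y_1,Y_2)$ and $W^+$ is the channel $T_2\mapsto(Y_1,Y_2,T_1)$. Both transformations are continuous on $\mathcal{MP}_b(G)$ \cite{NasserCont,NasserConv}. For a word $s=(s_1,\ldots,s_n)$, we obtain $W^s$ by applying $s_1,\ldots,s_n$ in this order.

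Unrolling the recursion, $W^s$ is the channel $T_i\mapsto(Y_1^N,T_1^{i-1})$ for an index $i$ that depends on $s$. Here $N=2^n$, the vector $T_1^N$ is uniform in $G^N$, and the $N$ channel inputs are its image under an automorphism of $G^N$. The argument of the next lemma is due to Sutter and Renes \cite{SutterRenes}.

\begin{lemma}
\label{lemMonotone}
If $W\preceq V$, then $\alpha_H(V^s)\leq\alpha_H(W^s)$ and $\beta_H(W^s)\leq\beta_H(V^s)$ for all $H$ and $s$.
\end{lemma}
\begin{proof}
Both $\log|G/H|-\alpha_H(W^s)$ and $\beta_H(W^s)$ have the form $I(T;Y_1^N|T')$, where $T$ and $T'$ are functions of $T_1^N$. If $Y_{\sim j}$ denotes all outputs except the $j$th, this quantity equals $I(T;Y_{\sim j}|T')+I(T;Y_j|T',Y_{\sim j})$. Replacing the $j$th copy of $W$ by $V$ leaves the first term unchanged and does not decrease the second. Replace the copies one at a time.
\end{proof}

\subsection{Symmetric Channels}

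A channel is \emph{symmetric} if its Blackwell measure is invariant under every $\tau_h$. The \emph{symmetrization} $\widetilde W$ adds a uniform shift to the input of $W$ and reveals the shift to the receiver. Its Blackwell measure is the average of the translates of $\MP_W$. A known shift of the $N$ channel inputs is a known shift of $T_1^N$, so
\begin{equation}
\alpha_H(\widetilde W^s)=\alpha_H(W^s),\qquad\beta_H(\widetilde W^s)=\beta_H(W^s).
\label{eqSym}
\end{equation}

Let $A$ be symmetric. Then $A^-$ and $A^+$ are symmetric, and $A^+$ amounts to two independent observations of the same input. For independent $p,r\sim\MP_A$, we thus have
\begin{equation}
\int\varphi\,d\MP_{A^-}=\E\,\varphi(p\circledast r),\qquad
\int\varphi\,d\MP_{A^+}=q\,\E\Big[\ip pr\,\varphi\Big(\frac{pr}{\ip pr}\Big)\Big].
\label{eqTransforms}
\end{equation}

When the input is $0$, the posterior has the law $d\nu_A(p)=q\,p(0)\,d\MP_A(p)$. Define
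$$\Phi(A)=\sum_{x\in G}\Var F(x)\in[0,1],\qquad F\sim\nu_A.$$

\begin{lemma}
\label{lemSpread}
For a sequence of symmetric channels $A$, we have $\Phi(A)\to0$ if and only if $d(A,\mathcal{DH}_G)\to0$.
\end{lemma}
\begin{proof}
The symmetric channels form a compact set on which $\Phi$ is continuous, so we only need to identify the zeros of $\Phi$. Clearly $\Phi(D_H)=0$. Conversely, if $\Phi(A)=0$, then the restriction of $\MP_A$ to the distributions that charge $0$ is a single atom $p$. If $p(h)>0$, then $\tau_hp$ is also an atom that charges $0$, so $\tau_hp=p$. Hence $p$ is uniform on its stabilizer $H$. By symmetry, $\MP_A$ is uniform on the translates of $p$, which means that $A=D_H$.
\end{proof}

We also need Bhattacharyya and Fourier parameters of a standard kind \cite{STA,SahebiPradhan,MoriTanaka}. For $x\in G$, a character $\chi$ of $G$, and $p\sim\MP_A$, let
$$Z_x(A)=\E\sum_u\sqrt{p(u)p(u+x)},\qquad M_\chi(A)=\E|\hat p(\chi)|,\qquad\hat p(\chi)=\sum_up(u)\chi(u).$$
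Let $Z_H$ be the maximum of $Z_x$ over $x\notin H$, and let $M_H$ be the maximum of $M_\chi$ over the characters that are nontrivial on $H$. An empty maximum is zero. These functionals are continuous, take values in $[0,1]$, and have $D_H$ as their only common zero.

\begin{lemma}
\label{lemParameters}
For every symmetric channel $A$,
$$Z_H(A^+)=Z_H(A)^2,\quad Z_H(A^-)\leq qZ_H(A),\quad M_H(A^-)=M_H(A)^2,\quad M_H(A^+)\leq qM_H(A).$$
\end{lemma}
\begin{proof}
We use \eqref{eqTransforms}. By symmetry, $\E\sqrt{p(u)p(u+x)}=Z_x(A)/q$ for each $u$, which gives the first identity. The second identity follows from $|\widehat{p\circledast r}|=|\hat p||\hat r|$. Subadditivity of the square root, and Fourier inversion, give respectively
$$Z_x(A^-)\leq\sum_uZ_{x+u}(A)Z_u(A),\qquad M_\chi(A^+)\leq\sum_\psi M_\psi(A)M_{\chi\psi^{-1}}(A).$$
If $x\notin H$, then $u$ or $x+u$ lies outside $H$. If $\chi$ is nontrivial on $H$, then so is $\psi$ or $\chi\psi^{-1}$.
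\end{proof}

Now let $A$ be a symmetric positive DMC and let $F\sim\nu_A$. Put
$$L_x(F)=\log\frac{F(0)}{F(x)},\qquad\mu_x(A)=\E L_x(F).$$
The invariance of $\MP_A$ gives the change of measure
\begin{equation}
\E\big[e^{-L_h(F)}\varphi(\tau_hF)\big]=q\int p(h)\varphi(\tau_hp)\,d\MP_A(p)=\E\,\varphi(F).
\label{eqChange}
\end{equation}
In particular, $\E e^{-L_h}=1$, so $\mu_h\geq0$ and $\E|L_h|\leq\mu_h+2$. Moreover, for every set $B\subset\Delta_G$ and every $\theta$,
\begin{equation}
\PP[\tau_hF\in B]\leq\PP[L_h(F)>\theta]+e^\theta\,\PP[F\in B].
\label{eqContiguity}
\end{equation}

\subsection{The Tree of a Word}

Consider the complete binary tree of height $n$, and give the sign $s_k$ to the nodes at height $k\geq1$. Denote the children of a node $v$ by $v_1$ and $v_2$. A \emph{labeling} assigns an element $X_v\in G$ to every node, subject to
$$X_v=X_{v_1}-X_{v_2}\ \text{ at $-$ nodes},\qquad X_v=X_{v_1}=X_{v_2}\ \text{ at $+$ nodes}.$$
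Choose a uniform labeling and send the leaf labels through independent copies of a symmetric positive DMC $A$. For $v$ at height $k$, the channel from $X_v$ to the outputs below $v$ is $A^{(s_1,\ldots,s_k)}$. Its posterior $F_v$ equals $F_{v_1}\circledast F_{v_2}$ at a $-$ node, and is proportional to $F_{v_1}F_{v_2}$ at a $+$ node.

The labelings form a group. Translating the leaf posteriors by a labeling therefore translates the posterior of $X_v$, given any set of leaves, by the label of $v$. Consequently, the posteriors, recentered at the true labels, have the same joint law under every labeling.

Unless stated otherwise, we work under the zero labeling. The leaf posteriors are then independent with law $\nu_A$. The case $n=1$ shows that $F_1\circledast F_2\sim\nu_{A^-}$ for independent $F_1,F_2\sim\nu_A$, and that $\mu_x(A^+)=2\mu_x(A)$.

\section{Sharp Thresholds for Every Word}
\label{secThresholds}

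We first study the erasure family of a symmetric positive DMC. The following bounds do not depend on the word.

\begin{lemma}
\label{lemEnergy}
Let $U$ be a symmetric positive DMC. Let $F$ be the root posterior in the tree of a word $s$, with leaf channel $U_t$. There is a constant $C$, depending only on $U$, such that for every $x\in G$,
$$\int_0^1\sum_{y\in G}\mathcal{E}(F(y))\,dt\leq1,\qquad\int_0^1\frac{\Var L_x(F)}{(1+\mu_x(U_t^s))^{3/2}}\,dt\leq C.$$
\end{lemma}
\begin{proof}
Let $F^{(i)}$ be the root posterior with leaf $i$ erased. If every leaf is given its own parameter $t$, then $\E g(F)$ is affine in each of these parameters, for any function $g$. Hence
\begin{equation}
t\frac{d}{dt}\E g(F)=\sum_i\E\big[g(F)-g(F^{(i)})\big].
\label{eqRusso}
\end{equation}

Take $g(p)=\ip pp$. Under a uniform labeling, $F^{(i)}$ is the conditional expectation of $F$ given the other leaves. The $i$th term of \eqref{eqRusso} therefore equals $\sum_y\E(F(y)-F^{(i)}(y))^2$. Both sides of this equality are unaffected by recentering, so it also holds under the zero labeling. Since $F^{(i)}$ does not depend on leaf $i$, this term is at least $\sum_y\|F(y)-\E_iF(y)\|_2^2$. The first bound follows by integration, because $t\leq1$ and $0\leq g\leq1$.

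Now take $g=L_x$, and put $\xi_i=L_x(F)-L_x(F^{(i)})$. Before normalization, $F$ is linear in the posterior of leaf $i$, with nonnegative coefficients. Hence $|\xi_i|$ is bounded by a constant that depends only on $U$. Furthermore,
$$e^{-\xi_i}=\frac{\PP[Y_i\mid Y_{\sim i},X_{\rm root}=x]}{\PP[Y_i\mid Y_{\sim i},X_{\rm root}=0]},$$
where the probabilities refer to a uniform labeling. This ratio has mean one given $X_{\rm root}=0$, and thus also under the zero labeling. It follows that $\E\xi_i=\E[e^{-\xi_i}-1+\xi_i]\geq c\,\E\xi_i^2$, where $c=c(U)>0$. By \eqref{eqRusso},
$$\Var L_x(F)\leq\mathcal{E}(L_x(F))\leq\sum_i\E\xi_i^2\leq\frac1c\,\frac{d}{dt}\mu_x(U_t^s).$$
Dividing by $(1+\mu_x)^{3/2}$ and integrating gives the second bound with $C=2/c$.
\end{proof}

The next two lemmas concern sequences of channels, and we suppress the index of the sequence. We write $O_P(1)$ for a tight sequence of random variables, and $o_P(1)$ for one that tends to zero in probability.

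A sequence of symmetric positive DMCs is \emph{concentrated} if $\Var L_x=O((1+\mu_x)^{3/2})$ for every $x$. For such a sequence, $L_x=O_P(1)$ when $\mu_x$ is bounded, and $L_x=(1+o_P(1))\mu_x$ when $\mu_x\to\infty$. We show that a bounded number of $-$ transformations makes the large values of $\mu_x$ obey the triangle inequality.

\begin{lemma}
\label{lemNorm}
Let $r=(\ell+1)q+1$. Let $A_1,\ldots,A_r$ be sequences of symmetric positive DMCs, where $A_{i+1}$ is obtained from $A_i^-$ by any number of $+$ transformations. This number may be zero or unbounded. Suppose that every $A_i$ and every $A_i^-$ is concentrated. Along a subsequence, there are a fixed index $i$, a fixed subgroup $H$, and functions $\rho:G\to[0,\infty)$ such that, for $A=A_i$:
\begin{enumerate}
\item[(a)] $\mu_h(A)$ and $\mu_h(A^-)$ are bounded for $h\in H$;
\item[(b)] $\rho$ is even, subadditive, and zero on $H$;
\item[(c)] $\rho(x)\to\infty$ and $\mu_x(A^-)/\rho(x)\to1$ for $x\notin H$.
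\end{enumerate}
\end{lemma}
\begin{proof}
Pass to a subsequence along which each $\mu_x(A_i)$ and each $\mu_x(A_i^-)$ either is bounded or tends to infinity. Let $H_i$ be the set of $x$ for which $\mu_x(A_i)$ is bounded. Equivalently, $L_x(F)=O_P(1)$ for $F\sim\nu_{A_i}$. If $x,y\in H_i$, then \eqref{eqContiguity} shows that $L_y(\tau_xF)=O_P(1)$. Since $L_{x+y}(F)=L_x(F)+L_y(\tau_xF)$, the set $H_i$ is a subgroup.

Let $\rho_i(x)=\mu_x(A_i)$ for $x\notin H_i$, and let $\rho_i=0$ on $H_i$. For a function $g$ on $G$, put $(\mathcal{T}g)(x)=\min_u\{g(x+u)+g(u)\}$. For independent $F_1,F_2\sim\nu_{A_i}$, we have
$$L_x(F_1\circledast F_2)=\log\sum_ue^{-L_u(F_1)-L_u(F_2)}-\log\sum_ue^{-L_{x+u}(F_1)-L_u(F_2)}.$$
Each sum has mean $q$ and is at least its term $u=0$. The first logarithm is therefore $O_P(1)$, and so is the second if $x\in H_i$. If $x\notin H_i$, then for every $u$ the number $\rho_i(x+u)+\rho_i(u)$ tends to infinity, and $L_{x+u}(F_1)+L_u(F_2)$ is $1+o_P(1)$ times this number. Since $A_i^-$ is concentrated, we conclude that
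$$\mu_x(A_i^-)=O(1)\ \text{ for }x\in H_i,\qquad\mu_x(A_i^-)=(1+o(1))(\mathcal{T}\rho_i)(x)\to\infty\ \text{ for }x\notin H_i.$$

A $+$ transformation doubles every $\mu_x$. Hence $H_{i+1}\subset H_i$. If equality holds, then $\rho_{i+1}=(1+o(1))2^j\,\mathcal{T}\rho_i$, where $j$ is the number of intervening $+$ transformations. Also, $\rho_i$ is even for $i\geq2$, because $F_2\circledast F_1$ is the reflection of $F_1\circledast F_2$.

The chain $H_2\supset\cdots\supset H_r$ has $(\ell+1)q$ terms, so it contains $q$ consecutive equal terms $H_k=\cdots=H_i=H$. The map $\mathcal{T}$ is monotone and positively homogeneous. Thus (a) and (c) hold with $\rho$ equal to a power of two times $\mathcal{T}^q\rho_k$.

Since $\rho_k$ is even, $(\mathcal{T}^q\rho_k)(x)$ is the minimum of $\sum_j\rho_k(x_j)$ over all ways of writing $x$ as a sum of $2^q$ elements $x_j$. Zero steps cost nothing, and a cheapest path in $G$ needs fewer than $q$ steps. This minimum is therefore the cheapest cost of a path of any length from $0$ to $x$, which proves (b).
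\end{proof}

The following lemma is the main step. It says that at such a $-$ node, a nearly additive posterior expectation has no fluctuations outside rare events.

\begin{lemma}
\label{lemMain}
Let $A$ be a sequence of symmetric positive DMCs such that $A^-$ is concentrated and (a)--(c) hold. Let $F_1,F_2\sim\nu_A$ be independent and let $F=F_1\circledast F_2$. Consider functions
$$\varphi(p)=\frac{\ip ap}{\ip bp},\qquad a\in\mathbb{R}^G,\quad b\in\Delta_G,$$
where $b(0)$ is bounded away from zero and $a$ is unrestricted. Suppose that $\E\varphi(F)=0$, that $\E\varphi(F)^2=O(1)$, and that
\begin{equation}
\varphi(F)=g_1(F_1)+g_2(F_2)+o_P(1)
\label{eqAdditive}
\end{equation}
for some functions $g_1,g_2$. Then $\varphi(F)=o_P(1)$.
\end{lemma}
\begin{proof}
We first show that $\varphi$ is nearly invariant under $H$. Let $h,h'\in H$. By (a), we have $L_h(F_1)+L_{h'}(F_2)=O_P(1)$. Applying \eqref{eqChange} in both variables gives the analogue of \eqref{eqContiguity} for pairs, so \eqref{eqAdditive} remains true at $(\tau_hF_1,\tau_{h'}F_2)$. Since $\tau_hF_1\circledast\tau_{h'}F_2=\tau_{h-h'}F$, we get
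$$\varphi(\tau_{h-h'}F)=g_1(\tau_hF_1)+g_2(\tau_{h'}F_2)+o_P(1).$$
After averaging over $h'\in H$, the left side does not depend on $h$. Hence $g_1(\tau_hF_1)=g_1(F_1)+o_P(1)$. Taking $h'=0$ then gives $\varphi(\tau_hF)=\varphi(F)+o_P(1)$ for all $h\in H$.

Put $\bar a(x)=\sum_{h\in H}a(x-h)$. For $x\notin H$, we have $F(x)\leq e^{-L_x(F)}$ and $L_x(F)=(1+o_P(1))\rho(x)$. Therefore,
$$\eta:=\sum_{x\notin H}e^{2\rho(x)/3}F(x)=o_P(1),\qquad F(H)=1-o_P(1).$$
In particular, $\sum_{h\in H}\ip b{\tau_hF}=b(H)+o_P(1)$. Since $\varphi(F)=O_P(1)$, it follows that
\begin{equation}
\ip{\bar a}F=\sum_{h\in H}\varphi(\tau_hF)\ip b{\tau_hF}=b(H)\varphi(F)+o_P(1).
\label{eqLinear}
\end{equation}

We next bound $\bar a$. Apply \eqref{eqChange} to the channel $A^-$ and the function $\varphi^2$. This gives $e^{-L_z(F)}\varphi(\tau_zF)^2=O_P(1)$ for every $z\in G$. We also have $L_z(F)\leq\frac43\rho(z)+O_P(1)$ and $|\ip ap|\leq|\varphi(p)|$. Hence
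$$e^{-2\rho(z)/3}\ip a{\tau_zF}=O_P(1).$$
By (b), the function $\rho$ is even and is constant on the cosets of $H$. Summing over $z\in H-y$, we obtain
\begin{equation}
e^{-2\rho(y)/3}\ip{\bar a}{\tau_{-y}F}=O_P(1)\qquad\text{for every }y\in G.
\label{eqMirror}
\end{equation}

Let $\Lambda=\max_y|\bar a(y)|e^{-2\rho(y)/3}$. Since $\ip{\bar a}{\tau_{-y}F}=\sum_x\bar a(y+x)F(x)$ and $\bar a$ is constant on the cosets of $H$, the subadditivity of $\rho$ gives
\begin{equation}
\big|\ip{\bar a}{\tau_{-y}F}-\bar a(y)F(H)\big|\leq\Lambda\,e^{2\rho(y)/3}\,\eta.
\label{eqDiagonal}
\end{equation}
At a point $y$ where the maximum is attained, \eqref{eqMirror} and \eqref{eqDiagonal} show that $\Lambda(F(H)-\eta)$ is bounded above by a tight sequence. As $\Lambda$ is deterministic, it is bounded.

Now \eqref{eqDiagonal} with $y=0$ gives $\ip{\bar a}F=\bar a(0)+o_P(1)$. By \eqref{eqLinear}, we have $\varphi(F)=\bar a(0)/b(H)+o_P(1)$. The variables $\varphi(F)$ are centered and uniformly integrable, so the constants $\bar a(0)/b(H)$ tend to zero.
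\end{proof}

\begin{proposition}
\label{propMain}
For every symmetric positive DMC $U$,
$$\lim_{n\to\infty}\ \max_{s\in\{-,+\}^n}\int_0^1\Phi(U_t^s)\,dt=0.$$
\end{proposition}
\begin{proof}
Suppose that the integral is at least $\gamma>0$ along a sequence of words whose lengths tend to infinity. We pass to subsequences freely.

Assume first that the number of $-$ signs is bounded by a constant $m$. We may then suppose that every word begins with a fixed word $w$ followed by $j$ signs $+$, where $j\to\infty$. Fix $t$, and let $H$ be the subgroup of translations that fix every posterior of $U_t^w$. Then $M_H(U_t^w)=0$, and $Z_H(U_t^w)<1$ by the equality case of the Cauchy--Schwarz inequality. Lemma \ref{lemParameters} gives
$$M_H(U_t^s)=0,\qquad Z_H(U_t^s)\leq q^mZ_H(U_t^w)^{2^j}\to0.$$
Thus $\Phi(U_t^s)\to0$ for every $t$, and dominated convergence gives a contradiction.

We may therefore assume that the number of $-$ signs tends to infinity. Group the heights that carry a $-$ sign into $m\to\infty$ blocks, each consisting of $r$ successive such heights, and ignore any remainder. Here $r$ is the constant of Lemma \ref{lemNorm}. For a block $\mathcal{B}$, let $\Gamma_{\mathcal{B}}(t)$ be the sum of $\Var L_x/(1+\mu_x)^{3/2}$ over $x\in G$ and over the channels at heights $k-1$ and $k$, for $k\in\mathcal{B}$. Applying Lemma \ref{lemEnergy} to the prefixes of $s$ shows that $\int_0^1\Gamma_{\mathcal{B}}\,dt$ is uniformly bounded.

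\emph{Choice of the parameter.} The set of $t\in[\gamma/8,1-\gamma/8]$ with $\Phi(U_t^s)\geq\gamma/2$ has measure at least $\gamma/4$. By Lemma \ref{lemEnergy} and Markov's inequality, we can choose $t$ in this set, and a coordinate $f=F_{\rm root}(x_0)$ of the root posterior, such that
$$\Var f\geq\frac\gamma{2q},\qquad\mathcal{E}(f)=O(1),\qquad\sum_{\mathcal{B}}\Gamma_{\mathcal{B}}(t)=O(m).$$
The atoms of $\nu_{U_t}$ have probabilities bounded away from zero, so \eqref{eqHyper} holds with a fixed $\sigma>0$.

\emph{Choice of the height.} Let $\E_v$ average over the leaves below $v$, and put
$$\partial_vf=(1-\E_v)f,\qquad\Box_vf=(1-\E_{v_1})(1-\E_{v_2})f.$$
The first function is the sum of the $f_S$ for which $S$ contains a leaf below $v$. The second is the sum of those for which $S$ contains a leaf below each child of $v$. A nonempty set $S$ has at most $|S|$ ancestors at any height, and it branches at $|S|-1$ nodes. Hence, for every $k$,
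\begin{equation}
\sum_{v\text{ at height }k}\|\partial_vf\|_2^2\leq\mathcal{E}(f),\qquad\sum_{v\text{ internal}}\|\Box_vf\|_2^2\leq\mathcal{E}(f).
\label{eqBudget}
\end{equation}
By averaging, there is a block $\mathcal{B}$ with $\Gamma_{\mathcal{B}}(t)=O(1)$ whose nodes contribute $O(1/m)$ to the second sum. Lemma \ref{lemNorm} applies to this block. It provides a height $k\in\mathcal{B}$ such that the channel $A$ at height $k-1$ satisfies (a)--(c), with $A^-$ concentrated.

\emph{Choice of the node.} Every nonempty $S$ has an ancestor at height $k$. By \eqref{eqHyper} and Jensen's inequality,
$$\sum_{v\text{ at height }k}\|\partial_vf\|_{4/3}^2\geq\sum_{S\neq\emptyset}\sigma^{2|S|}\|f_S\|_2^2\geq\sigma^{2\mathcal{E}(f)/\Var f}\Var f,$$
and the right side is bounded away from zero. On the other hand, the sum of $\|\partial_vf\|_2^2+m\|\Box_vf\|_2^2$ over the same nodes is $O(1)$. Hence some node $v$ at height $k$ satisfies
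$$\omega:=\|\partial_vf\|_{4/3}>0,\qquad\|\partial_vf\|_2^2=O(\omega^2),\qquad\|\Box_vf\|_2^2=O(\omega^2/m).$$
H\"older's inequality gives $\omega^{4/3}\leq(\omega/2)^{4/3}+\|\partial_vf\|_2^{4/3}\,\PP[|\partial_vf|\geq\omega/2]^{1/3}$. Therefore $\PP[|\partial_vf|\geq\omega/2]\geq2c$ for a constant $c>0$.

\emph{Choice of the other leaves.} Let $\zeta$ denote the outputs at the leaves that are not below $v$, and let $b$ be the posterior of $X_v$ given $\zeta$. Under a uniform labeling,
$$\PP[b(X_v)\leq\theta]=\E\sum_xb(x)1_{\{b(x)\leq\theta\}}\leq q\theta.$$
Hence $\PP[b(0)\leq\theta]\leq q\theta$ under the zero labeling. The inequality
\begin{equation}
\PP\big[|\partial_vf|\geq\omega/2\;\big|\;\zeta\big]\geq c
\label{eqTypical}
\end{equation}
holds with probability at least $c$. By Markov's inequality, we can fix a value of $\zeta$ that satisfies \eqref{eqTypical} together with
$$b(0)\geq\frac c{4q},\qquad\E[(\partial_vf)^2|\zeta]=O(\omega^2),\qquad\E[(\Box_vf)^2|\zeta]=O(\omega^2/m).$$

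Given $\zeta$, the messages $F_{v_1}$ and $F_{v_2}$ are still independent with law $\nu_A$. Under a uniform labeling, the outputs below $v$ are conditionally independent of $(X_{\rm root},\zeta)$ given $X_v$. Bayes' rule thus gives $f=\ip{a'}{F_v}/\ip b{F_v}$, where $a'(x)$ is the posterior probability of $\{X_{\rm root}=x_0,\,X_v=x\}$ given $\zeta$.

Since $\E_vf$ is a constant given $\zeta$, we have $\partial_vf/\omega=\varphi(F_v)$ for a function $\varphi$ of the form considered in Lemma \ref{lemMain}. This variable is centered and bounded in $L^2$. Finally,
$$\partial_vf=(\E_{v_2}-\E_v)f+(\E_{v_1}-\E_v)f+\Box_vf.$$
Given $\zeta$, the first term is a function of $F_{v_1}$ and the second is a function of $F_{v_2}$, so \eqref{eqAdditive} holds. Lemma \ref{lemMain} yields $\varphi(F_v)=o_P(1)$, which contradicts \eqref{eqTypical}.
\end{proof}

\begin{theorem}
\label{theSeparation}
Let $V$ be regular and let $W$ be strictly degraded from $V$. For every $\epsilon>0$ there is an $n_0$ such that, for every word $s$ of length at least $n_0$, some subgroup $H$ satisfies
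$$\alpha_H(V^s)<\epsilon\qquad\text{and}\qquad\beta_H(W^s)<\epsilon.$$
\end{theorem}
\begin{proof}
Take $U$ and $t_0$ from Lemma \ref{lemInterpolation}. Symmetrization commutes with erasure. By Proposition \ref{propMain} applied to $\widetilde U$, the minimum of $\Phi(\widetilde U_t^s)$ over $t\in[t_0,1]$ tends to zero with the length of $s$, uniformly in $s$. By Lemma \ref{lemSpread} and \eqref{eqSym}, every sufficiently long word therefore admits $t\in[t_0,1]$ and $H$ such that $\alpha_H(U_t^s)<\epsilon$ and $\beta_H(U_t^s)<\epsilon$. Now apply Lemma \ref{lemMonotone} to $W\preceq U_t\preceq V$.
\end{proof}

\begin{theorem}
\label{theThresholds}
Let $(W_\lambda)_{\lambda\in J}$ be a regular family, let $J'\subset J$ be compact, and let $\epsilon>0$. There is an $n_0$ such that, for every word $s$ of length at least $n_0$, the set
$$\{\lambda\in J':\ d(W_\lambda^s,\mathcal{DH}_G)\geq\epsilon\}$$
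can be covered by $\ell$ intervals of length $\epsilon$.
\end{theorem}
\begin{proof}
Choose $0<\eta<\frac12\log2$ such that, for every $H$, a channel with $\alpha_H<\eta$ and $\beta_H<\eta$ is at distance less than $\epsilon$ from $D_H$. Choose points $\lambda_0<\cdots<\lambda_k$ in $J$, with gaps at most $\epsilon/2$, such that $J'\subset(\lambda_1,\lambda_{k-1})$. For every sufficiently long $s$, Theorem \ref{theSeparation} provides subgroups $H_1,\ldots,H_k$ such that
$$\beta_{H_j}(W^s_{\lambda_{j-1}})<\eta,\qquad\alpha_{H_j}(W^s_{\lambda_j})<\eta.$$
Applying \eqref{eqNested} to $W^s_{\lambda_j}$ gives $H_{j+1}\subset H_j$. Hence $H_{j+1}\neq H_j$ for at most $\ell$ indices $j$. Remove the corresponding intervals $[\lambda_{j-1},\lambda_{j+1}]$.

Any remaining $\lambda\in J'$ lies in an interval $[\lambda_{j-1},\lambda_j]$ for which $H_{j-1}=H_j=H_{j+1}=:H$. Lemma \ref{lemMonotone} then gives $\alpha_H(W_\lambda^s)\leq\alpha_H(W^s_{\lambda_{j-1}})<\eta$ and $\beta_H(W_\lambda^s)\leq\beta_H(W^s_{\lambda_j})<\eta$.
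\end{proof}

For example, consider a long binary polar code on the Gaussian channel, and a compact range of positive signal-to-noise ratios. Each of its synthetic channels is almost useless below one short interval and almost perfect above it.

\begin{corollary}
\label{corLebesgue}
For every finite set $\mathcal{Y}$ and every $\epsilon>0$,
$$\lim_{n\to\infty}\ \max_{s\in\{-,+\}^n}\ \mathrm{Leb}\{W\in\DMC_{G,\mathcal{Y}}:\ d(W^s,\mathcal{DH}_G)\geq\epsilon\}=0.$$
\end{corollary}
\begin{proof}
By Remark \ref{remExamples}, every open segment from $W_\circ$ to the boundary of $\DMC_{G,\mathcal{Y}}$ is a regular family. By Theorem \ref{theThresholds}, the length of the exceptional part of this segment tends to zero uniformly in $s$. Integrate in polar coordinates around $W_\circ$ and use dominated convergence.
\end{proof}

\section{Convergence Along a Fixed Sequence}
\label{secConvergence}

In this section, $s=(s_1,s_2,\ldots)$ is an infinite sequence of signs, and $s|n$ is its prefix of length $n$. We say that $W$ \emph{polarizes along $s$} if $W^{s|n}$ converges to an element of $\mathcal{DH}_G$ in the noisiness/weak-$\ast$ topology.

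\begin{definition}
\label{defAdmissible}
Let $n_k^+$ and $n_k^-$ count the two signs in $s|k$, and put $R(s)=\sum_{k\geq1}(2^{-n_k^+}+2^{-n_k^-})$. The sequence $s$ is \emph{admissible} if
$$\liminf_{n\to\infty}R(s_{n+1},s_{n+2},\ldots)<\infty.$$
\end{definition}

Every sequence whose runs of equal signs have bounded length is admissible. In particular, so is every non-constant periodic sequence.

\begin{lemma}
\label{lemTrap}
If $s$ is admissible, there are an $\epsilon>0$ and an infinite set $\mathcal{N}$ of integers with the following property. For every channel $W$ and subgroup $H$, if $d(W^{s|n},D_H)<\epsilon$ for one $n\in\mathcal{N}$, then $W^{s|k}\to D_H$.
\end{lemma}
\begin{proof}
Choose $R_0$ such that the set $\mathcal{N}=\{n:R(s_{n+1},s_{n+2},\ldots)\leq R_0\}$ is infinite. By \eqref{eqSym} and compactness, we can choose $\epsilon$ so small that $d(W^{s|n},D_H)<\epsilon$ forces both $Z_H$ and $M_H$ to be at most $q^{-R_0-1}$ at $\widetilde W^{s|n}$.

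Let $n_k^\pm$ now count the signs among $s_{n+1},\ldots,s_{n+k}$, and put $u_k=-\log_qZ_H(\widetilde W^{s|(n+k)})$. By Lemma \ref{lemParameters}, a $+$ sign doubles this quantity and a $-$ sign lowers it by at most one. Hence
$$2^{-n_k^+}u_k\geq u_0-\sum_{j=1}^k2^{-n_j^+}\geq1.$$
Since $n_k^+\to\infty$, we get $Z_H\to0$. Exchanging the two signs gives $M_H\to0$. Thus $\widetilde W^{s|k}\to D_H$, and \eqref{eqSym} completes the proof.
\end{proof}

\begin{theorem}
\label{theConvergence}
Let $s$ be an admissible sequence.
\begin{enumerate}
\item In every regular family, $W_\lambda$ polarizes along $s$ for all but at most $\ell$ values of $\lambda$.
\item For every finite set $\mathcal{Y}$, Lebesgue-almost every $W\in\DMC_{G,\mathcal{Y}}$ polarizes along $s$.
\item The channels that do not polarize along $s$ form a nonempty, closed and nowhere dense subset of $\mathcal{MP}_b(G)$.
\end{enumerate}
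\end{theorem}
\begin{proof}
Take $\epsilon$ and $\mathcal{N}$ from Lemma \ref{lemTrap}. Suppose that a regular family has $\ell+1$ exceptional parameters, and decrease $\epsilon$ until it is smaller than the gaps between them. Each of these parameters satisfies $d(W_\lambda^{s|n},\mathcal{DH}_G)\geq\epsilon$ for all $n\in\mathcal{N}$. This contradicts Theorem \ref{theThresholds} and proves the first statement.

By Lemma \ref{lemTrap}, the set of channels whose limit is $D_H$ equals
$$\bigcup_{n\in\mathcal{N}}\{W:\ d(W^{s|n},D_H)<\epsilon\}.$$
This set is open and contains $D_H$. These sets are disjoint for distinct subgroups, and there are at least two of them. Since $\mathcal{MP}_b(G)$ is connected, the complement of their union is nonempty and closed.

The exceptional subset of $\DMC_{G,\mathcal{Y}}$ is therefore closed. By the first statement, it meets every ray from $W_\circ$ in finitely many points, so it has measure zero. This proves the second statement. Consequently, every DMC is a limit of channels that polarize along $s$. The third statement follows because the DMCs are dense.
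\end{proof}

\begin{corollary}
Let $B=(B_n)_{n\geq1}$ be a stationary process of signs that is almost surely non-constant. Then $B$ is almost surely admissible. In particular, for Lebesgue-almost every $W\in\DMC_{G,\mathcal{Y}}$, the process $W^{(B_1,\ldots,B_n)}$ converges almost surely to an element of $\mathcal{DH}_G$.
\end{corollary}
\begin{proof}
By the ergodic theorem, a sign that occurs has positive frequency almost surely. Hence $R(B)<\infty$ almost surely. All the variables $R(B_{n+1},B_{n+2},\ldots)$ have the law of $R(B)$, so by Fatou's lemma they tend to infinity with probability zero. The last assertion follows from Theorem \ref{theConvergence} and Fubini's theorem.
\end{proof}

\begin{remark}
Some condition on $s$ is necessary. Let $\mathcal{K}_j$ be the compact set of DMCs with at most $j$ outputs whose transition probabilities and symmetric capacity are all at least $1/j$. For any word $w$ and any $W\in\mathcal{K}_j$, the channel $W^w$ is positive and not useless. By Lemma \ref{lemParameters} and \eqref{eqSym}, appending $-$ signs makes its symmetric capacity decrease to zero, while appending $+$ signs makes it increase to a limit of at least $\log2$.

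By compactness, a finite run of $-$ signs brings the symmetric capacity below $1/j$ throughout $\mathcal{K}_j$. A further finite run of $+$ signs brings it above $\frac12\log2$ throughout $\mathcal{K}_j$. Doing this for $j=1,2,\ldots$ produces a sequence along which no positive DMC polarizes, apart from the useless one.
\end{remark}

\section{Discussion}

The averaging over $H$ in Lemma \ref{lemMain} uses the finiteness of the group in an essential way. On the real line, the $-$ transformation doubles the variance of an additive Gaussian noise and the $+$ transformation halves it. The word $(-,+)$ then fixes every member of a degraded family, and no threshold appears. The posterior mean in that example is exactly additive, which is the behavior that Lemma \ref{lemMain} excludes.

Two questions remain open. Our proof gives no explicit bound on $n_0$, so the width of the transitions is undetermined. We also do not know whether Theorems \ref{theSeparation} and \ref{theThresholds} hold without regularity.

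\end{document}
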